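\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}
\begin{center}{\Large\bf
The proper relaxation of the one-dimensional Cutting Stock Problem gains less than one roll}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}:
The one-dimensional cutting stock problem (1CSP) has two standard linear programming bounds, the continuous relaxation of Gilmore and Gomory and the proper relaxation. Both can be arbitrarily far from the integer optimum. We ask how far they can be from each other. We prove that they always differ by less than $1$, and that this constant is best possible. Hence every proper IRUP instance has MIRUP, and the gap varies by less than $1$ within a class of pattern-equivalent instances. More generally, if no type is demanded more than $N$ times, then every cutting plan can be rearranged, using $N$ additional rolls, so that no roll contains two pieces of the same type. The proof combines a rule for gluing short pieces with matroid partition. For pattern sets that are only closed under dominance the difference is unbounded.

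\section{Introduction}

Gilmore and Gomory \cite{GG} modelled the one-dimensional cutting stock problem (1CSP) as an integer linear program with one variable per cutting pattern. The difference between its optimal value and that of its continuous relaxation is known as the gap. Scheithauer and Terno \cite{ST} conjectured that the gap never reaches $2$, which is the modified integer round-up property (MIRUP). This was refuted in \cite{OpenAI}, where the gap is shown to be unbounded. Ripatti \cite{Rip} then gave instances with $n$ pieces whose gap has order $\sqrt{\log n/\log\log n}$. In the other direction, Hoberg and Rothvoss \cite{HR}, improving on \cite{KK,Rot}, bounded the gap by $O(\log z)$, where $z$ is the value of the relaxation.

Nitsche, Scheithauer and Terno \cite{NST} tightened the relaxation by discarding all patterns that contain more pieces of some type than are ordered. The result is called the \textit{proper relaxation}, and the lower bounds of \cite{OpenAI,Rip} hold for it too. Kartak, Ripatti, Scheithauer and Kurz \cite{KRSK} determined its largest gap for up to $11$ pieces. They used that it is constant on each of their equivalence classes of instances, while the continuous relaxation is not. This suggests comparing the two relaxations with each other: \emph{how much can be gained by passing to the proper relaxation?} We have not found this question in the literature. The gain is at most the gap, so it is $O(\log z)$ by \cite{HR}. We know of no better general bound, and since the gap is unbounded this argument cannot give a constant.

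We show that the gain is always less than $1$ and can be arbitrarily close to $1$. This follows from a statement about \textit{binary} patterns, which contain each type at most once: restricting the 1CSP to binary patterns costs at most as many rolls as the largest demand. The binary problem is the bar relaxation of strip packing \cite{Sch}, and its difference from the 1CSP was studied experimentally by Brand\~ao and Pedroso \cite{BP}.

Two ideas in the proof are borrowed. Moving pieces into the places of longer ones, and paying for the few longest, is the grouping technique of \cite{FL,KK}. Gluing short pieces into containers that are treated as single pieces is due to \cite{Rot,HR}. The gluing step of \cite{HR} already has losses that are summable over the size classes, but its constants are unspecified and it leaves repeated containers in a pattern. We add a rule for when to glue that removes all repetitions, and a way of reusing vacated space that gives the sharp constant.

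Section~\ref{sec_notation} fixes the notation, and Section~\ref{sec_layouts} defines the partial solutions on which our induction runs. Long pieces are treated in Section~\ref{sec_long} and short ones in Section~\ref{sec_glue}. The main bounds and their consequences follow in Section~\ref{sec_bounds}. Section~\ref{sec_games} shows that they fail for the pattern sets arising from complete simple games. Section~\ref{sec_conclusion} lists what remains open.

\section{Basic notation}
\label{sec_notation}

We follow the notation of \cite{KRSK}. An instance $E=(m,L,l,b)$ asks for $b_i$ \textit{pieces} of \textit{type} $i$ and length $l_i$, for $1\le i\le m$, to be cut from rolls of length $L$. Here $0<l_1\le\dots\le l_m\le L$, and different types may have equal lengths. For $u\in\Z_{>0}^m$ let
$$
P^f(E):=\{a\in\Z_{\ge0}^m\,:\,l^\top a\le L\},\qquad
P^u(E):=\{a\in P^f(E)\,:\,a\le u\}.
$$
The elements of $P^f(E)$ are the \textit{feasible} patterns. The choice $u=b$ gives the set $P^p(E)$ of \textit{proper} patterns, and $u=\mathbf 1$ gives the set $P^{01}(E)$ of \textit{binary} patterns.

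For a set $P$ of patterns, $z_D(P,E)$ and $z_C(P,E)$ denote the minimum of $\sum_{a\in P}x_a$ subject to $\sum_{a\in P}x_a a=b$, over non-negative integers and non-negative reals $x_a$, respectively. We write $z_C^f(E)$ for $z_C(P^f(E),E)$, and likewise in the other cases. The \textit{gap} and the \textit{proper gap} are
$$
\Delta(E):=z_D^f(E)-z_C^f(E),\qquad \Delta_p(E):=z_D^f(E)-z_C^p(E).
$$
An instance has \textit{MIRUP} if $\Delta(E)<2$, and it is \textit{proper IRUP} if $\Delta_p(E)<1$. Two instances with $b=\mathbf 1$ are \textit{pattern-equivalent} if they have the same proper patterns.

All our pattern sets are closed under removing pieces. So the demand constraints may be read as inequalities, and LP duality gives
\begin{equation}\label{eq_dual}
z_C(P,E)=\max\{y^\top b\,:\,y\ge0,\ y^\top a\le1\text{ for all }a\in P\}.
\end{equation}
In $z_C^f$ and $z_C^{01}$ we also allow rational demands. Both values are homogeneous in $b$.

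A sufficiently small increase of $L$ creates no new feasible pattern. After such an increase and a rescaling we obtain the following normalization, which we assume in all proofs.

\begin{observation}\label{obs_norm}
We may assume that $L=1$ and that $l^\top a<1$ for all $a\in P^f(E)$.
\end{observation}

\section{Layouts}
\label{sec_layouts}

Fix integers $M\ge0$ and $N\ge1$. We work with $M$ \textit{ordinary} rolls and $N$ \textit{spare} rolls. The ordinary rolls are those of a given cutting plan, and the spare rolls are the additional ones.

\begin{defi}
Let $\lambda\in\{\frac14,\frac18,\frac1{16},\dots\}$. A $\lambda$-\textit{layout} consists of
\begin{itemize}
\item finitely many types, each with a length of at least $\lambda$ and with at most $N$ pieces,
\item an assignment of all these pieces to the rolls, and
\item a non-negative \textit{reserved length} for every roll.
\end{itemize}
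The \textit{load} of a roll is its reserved length plus the total length of its pieces. We require that every ordinary roll has load less than $1$, that every spare roll has load at most $\frac32\lambda$, and that at least $N/2$ spare rolls are \textit{light}, i.e., have load at most $\lambda$.
\end{defi}

In a layout a roll may contain several pieces of one type. We want to remove these repetitions and, for the sake of the induction, to accommodate two more types.

\begin{defi}
Given a $\lambda$-layout, let $U$ and $V$ be two further types, each with $N$ pieces of length $\lambda$. A \textit{resolution} of the layout is a new assignment of all pieces, including those of $U$ and $V$, to the rolls such that no roll contains two pieces of the same type. The reserved lengths stay the same. No ordinary roll may have a larger load than in the layout, and no spare roll may have a load larger than $1$.
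\end{defi}

The reserved lengths will stand for short pieces that already have their final roll. The types $U$ and $V$ will stand for pieces that have been displaced and have no roll at present.

When a piece is taken out of a roll, it leaves a \textit{slot} of the same length. A slot can take one piece that is not longer than the slot.

\section{Layouts with long pieces}
\label{sec_long}

For $\lambda=\frac14$ we use the matroid partition theorem.

\begin{lemma}[Edmonds and Fulkerson \cite{EF}]\label{lem_EF}
Consider finitely many matroids on a finite set $S$, with rank functions $\rk_R$. Then $S$ can be partitioned into possibly empty sets $I_R$, where $I_R$ is independent in the matroid with index $R$, iff $|A|\le\sum_R\rk_R(A)$ for all $A\subseteq S$.
\end{lemma}

\begin{lemma}\label{lem_long}
Every $\frac14$-layout has a resolution.
\end{lemma}
\begin{proof}
A roll contains at most one piece of length at least $\frac12$, so these pieces can stay where they are. Take out all other pieces and call the slots that they leave \textit{old}. An ordinary roll has at most three old slots, and a spare roll has at most one. Give every spare roll two \textit{new} slots. The small one has length $\frac14$. The large one has length $\frac12$ if the roll is light, and $\frac13$ otherwise. There is room for them, since $\frac14+\frac14+\frac12=1$ and $\frac38+\frac14+\frac13<1$.

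Let $S$ consist of the pieces taken out and the pieces of $U$ and $V$. Call a subset of $S$ independent for a roll $R$ if its pieces have different types and fit into different slots of $R$. This is a matroid, since it arises from a transversal matroid on the types by replacing each type with parallel elements. The rank of a subset depends only on the set $X$ of types occurring in it, and we denote it by $\rk_R(X)$. By Lemma~\ref{lem_EF} it suffices to show, for every non-empty set $X$ of types occurring in $S$, that $\sum_R\rk_R(X)$ is at least the number of pieces with a type in $X$.

Sort $X$ by non-increasing length, with $U$ and $V$ at the end if they occur. Let $x$ be the last type and $x'$ the last but one, if it exists. Let $o_R$ be the number of old slots of $R$ that were left by types in $X$. Let $\alpha_R$ and $\beta_R$ be the numbers of those left by $x$ and by $x'$, with $\beta_R=0$ if there is no $x'$. With $s:=|X\cap\{U,V\}|$, there are $\sum_Ro_R+sN$ pieces with a type in $X$. Moreover, $\sum_R\alpha_R\le N$ and $\sum_R\beta_R\le N$.

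Let $R$ be ordinary. A slot left by the $q$th type from the end of $X$ can take any of the last $q$ types. Since $o_R\le3$, the deficiency form of Hall's theorem gives $\rk_R(X)\ge o_R-\delta_R$, where
\begin{equation}\label{eq_delta}
\delta_R:=\max\{0,\ \alpha_R-1,\ \alpha_R+\beta_R-2\}\le\tfrac13(2\alpha_R+\beta_R).
\end{equation}
The inequality follows from $\alpha_R+\beta_R\le3$.

For a spare roll $R$ let $g_R:=\rk_R(X)-o_R$. Its old slot can take the type that left it, and its new slots can take $U$ and $V$. Hence $g_R\ge s$.

Let $D$ be the sum of the $\delta_R$ over the ordinary rolls, and $G$ the sum of the $g_R$ over the spare rolls. It remains to prove $G\ge D+sN$.

\textit{Case 1: $s=2$.} All $\alpha_R$ and $\beta_R$ vanish. So $D=0$, while $G\ge2N$.

\textit{Case 2: $s=1$.} All $\alpha_R$ vanish, so $D$ is the number of ordinary rolls with $\beta_R=3$. If $D=0$ we are done. Otherwise $x'$ is shorter than $\frac13$, and at least $D$ spare rolls have $\beta_R=0$. Each of them can take $x'$ in its large slot and $x$ in its small slot, so it has $g_R\ge2$. Thus $G\ge N+D$.

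\textit{Case 3: $s=0$, and $x$ has length at least $\frac13$.} Every ordinary roll has $o_R\le2$. Hence $\delta_R\le\alpha_R/2$ and $D\le N/2$. Every light spare roll has $o_R=0$ and can take $x$ in its large slot. Thus $G\ge N/2$.

\textit{Case 4: $s=0$, and $x'$ exists and is shorter than $\frac13$.} By~(\ref{eq_delta}) we have $D\le N$. In every spare roll, one of the types $x$ and $x'$ has not left an old slot, and this type fits into the large slot. Thus $G\ge N$.

\textit{Case 5: none of the above.} Then $s=0$, the type $x$ is shorter than $\frac13$, and $\beta_R\le2$ for all $R$. Hence $\delta_R\le\alpha_R$ for all ordinary rolls, so at least $D$ spare rolls have $\alpha_R=0$. Each of them can take $x$ in its large slot. Thus $G\ge D$.
\end{proof}

\section{Gluing of short pieces}
\label{sec_glue}

We now turn a $\lambda$-layout with $\lambda\le\frac18$ into a $2\lambda$-layout. The idea is to displace the $2N$ longest of the short pieces, which creates a surplus of $2N$ slots. If the available slots are spread over many rolls, then the next type can be placed without repetition. If they are concentrated in few rolls, then they contain $N$ disjoint pairs, and these can take $N$ pieces of twice the length.

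Call a type \textit{short} if its length is less than $2\lambda$. Let $T_1,\dots,T_k$ be the short types of the layout, sorted by non-increasing length, and put $T_{k+1}:=U$ and $T_{k+2}:=V$. Let $T_j$ have $p_j$ pieces of length $\ell_j$. Take the pieces of $T_1,\dots,T_k$ out of their rolls. Form a queue of all pieces of $T_1,\dots,T_{k+2}$, in this order. A \textit{block} is a set of at most $N$ consecutive pieces of the queue, and a \textit{pair} consists of two slots of the same roll.

\medskip
\noindent\texttt{Glue}()

\noindent
Remove the first $2N$ pieces from the queue, as two blocks of $N$ pieces. Then repeat the following until the queue is empty.

Let $T_j$ be the type of the first piece in the queue, and let $c$ be the number of pieces of $T_j$ in the queue. Call a slot \textit{open} if it is unused and was left by one of $T_1,\dots,T_{\min(j,k)}$. Let $t$ be the number of rolls that have an open slot.
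\begin{itemize}
\item[(A)] If $j\le k+1$ and $t\ge c$, move the $c$ pieces into open slots of $c$ different rolls.
\item[(B)] If $j\le k$ and $t<c$, remove the next $2N$ pieces from the queue, as two blocks of $N$ pieces. Create a new type with $N$ pieces of length $2\ell_j$, and put these pieces into $N$ disjoint pairs of open slots.
\item[(C)] If $j=k+1$ and $t<c$, remove the $c$ pieces of $U$ as one block and the $N$ pieces of $V$ as another. Create a new type with $N$ pieces of length $2\lambda$. Put $\lceil N/2\rceil$ of them into disjoint pairs of open slots, and add the others to $\lfloor N/2\rfloor$ different light spare rolls.
\item[(D)] If $j=k+2$, move the $c$ pieces to $c$ different spare rolls.
\end{itemize}

The pieces placed in (A) and (D) are final, and we count their lengths as reserved from now on. Slots that are unused at the end are deleted.

\begin{lemma}\label{lem_glue}
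Every step of \texttt{Glue} can be carried out. The new types and the types that are not short, with their assignment and the updated reserved lengths, form a $2\lambda$-layout. No ordinary roll has a larger load than before.
\end{lemma}
\begin{proof}
Every open slot has length at least $\ell_j$. Steps (A) and (B) use exactly as many slots as they remove pieces from the queue, and steps (C) and (D) end the procedure. So at the start of each step, the number of used slots is the number of pieces that have left the queue, minus $2N$. All used slots were left by $T_1,\dots,T_{\min(j,k)}$. For $j\le k$ the number of open slots is therefore
$$
(p_1+\dots+p_j)-(p_1+\dots+p_j-c-2N)=2N+c.
$$
For $j=k+1$ the same count gives $N+c$.

Any $w$ slots that lie in $t$ rolls contain at least $(w-t)/2$ disjoint pairs. As $t<c$ in (B) and (C), there are more than $N$ disjoint pairs of open slots in (B), and more than $N/2$ in (C). In (B) the queue still contains all pieces of $U$ and $V$, so $2N$ pieces can be removed. In (C) there are enough light spare rolls, since no load has increased before this step. Steps (A) and (D) are clearly possible.

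All new types have $N$ pieces and a length of at least $2\lambda$. Loads can increase only in spare rolls, and only in (C) or (D). At most one of these two steps occurs. After (C), $\lfloor N/2\rfloor$ spare rolls have load at most $3\lambda$, and the other $\lceil N/2\rceil$ have load at most $\frac32\lambda$. After (D), all spare rolls have load at most $\frac52\lambda$, and those that were light have load at most $2\lambda$. In every case all spare rolls have load at most $3\lambda$, and at least $N/2$ of them have load at most $2\lambda$.
\end{proof}

The next lemma undoes the gluing. Some care is needed, because a block may contain only a part of the pieces of a type.

\begin{lemma}\label{lem_unpack}
If the $2\lambda$-layout produced by \texttt{Glue} has a resolution, then so has the given $\lambda$-layout.
\end{lemma}
\begin{proof}
Take a resolution of the $2\lambda$-layout, and let $U'$ and $V'$ be its two additional types. Each of $U'$, $V'$ and the new types lies in $N$ different rolls. Give the places of $U'$ to the first block and the places of $V'$ to the second block. Cut each piece of a new type into two equal halves, and give one half to each of the two blocks that were removed when this type was created. Now every block owns one place in each of $N$ different rolls, and each of these places is long enough for every piece of the block.

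We put the pieces of the blocks into their places, treating the blocks in the reverse order of the queue. Consider a block $B$ and a type that occurs in $B$. Steps (A) and (D) take the last pieces of a type. So every piece of this type that already has a roll, through (A), (D) or a block treated before, comes after $B$ in the queue. The pieces of a type are consecutive in the queue. Hence only the type $T$ of the last piece of $B$ can have such pieces.

If $B$ contains $q$ pieces of $T$, then at most $N-q$ rolls contain $T$ so far. So at least $q$ of the $N$ rolls of $B$ do not contain $T$, and we put the $q$ pieces into $q$ of these rolls. The other pieces of $B$ go to the remaining rolls of $B$, one to each. No repetition arises.

In the end all pieces of $T_1,\dots,T_{k+2}$ have a roll. The types that are not short keep their rolls from the resolution. No load is larger than in that resolution, so the conditions on the loads follow from Lemma~\ref{lem_glue}.
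\end{proof}

Induction on $\log_2(1/\lambda)$, starting with Lemma~\ref{lem_long}, now gives:

\begin{cor}\label{cor_res}
Every $\lambda$-layout has a resolution.
\end{cor}

\section{Bounds for $z_C^p(E)-z_C^f(E)$}
\label{sec_bounds}

\begin{theorem}\label{thm_binary}
Let $b_i\le N$ for all $i$, and suppose that the pieces of $E$ are cut from $M$ rolls. Then they can be cut from these rolls and $N$ additional ones using binary patterns only. The used length of none of the $M$ rolls increases.
\end{theorem}
\begin{proof}
Choose $\lambda\in\{\frac14,\frac18,\dots\}$ with $\lambda\le l_1$. By Observation~\ref{obs_norm}, the given plan is a $\lambda$-layout with empty spare rolls and no reserved length. Apply Corollary~\ref{cor_res} and discard $U$ and $V$.
\end{proof}

To obtain a strict inequality for the relaxations we need a little more.

\begin{lemma}\label{lem_slack}
Under the assumptions of Theorem~\ref{thm_binary} and Observation~\ref{obs_norm} the following holds.
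\begin{itemize}
\item[(a)] If $l_1\ge\frac14$, then $\lceil 2N/3\rceil$ additional rolls suffice.
\item[(b)] If $l_1<\frac14$, then $M+N$ rolls with binary patterns suffice even when $b_1$ is increased by one.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Repeat the proof of Lemma~\ref{lem_long} without $U$ and $V$, and with $\lceil 2N/3\rceil$ empty spare rolls that have two slots of length $\frac12$ each. If $|X|=1$, then (\ref{eq_delta}) gives $D\le 2N/3\le G$. If $|X|\ge2$, then it gives $D\le N\le2\lceil 2N/3\rceil=G$.

(b) Choose $\lambda\le\frac18$ with $\lambda\le l_1<2\lambda$. Run \texttt{Glue} on the layout from the proof of Theorem~\ref{thm_binary}, but stop as soon as $j>k$, and discard the rest of the queue. Since $k\ge1$, the queue is non-empty after the first $2N$ pieces have been removed. Steps with $j\le k$ never empty it. By the count in Lemma~\ref{lem_glue}, the number of unused slots when we stop equals the number of pieces still in the queue. So there is an unused slot. It lies in an ordinary roll and has length at least $l_1$.

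The spare rolls are still empty. Reserve the length $l_1$ in this slot and in every spare roll. As $l_1<2\lambda$, the result is a $2\lambda$-layout. Resolve it and distribute the blocks as in Lemma~\ref{lem_unpack}. We obtain a plan for $E$ with binary patterns in which $N+1$ rolls have an unused length of at least $l_1$. One of them does not contain type $1$, and we add a piece of type $1$ to it.
\end{proof}

\begin{theorem}\label{thm_main}
Let $E$ be a 1CSP instance, $u\in\Z_{>0}^m$ and $\rho:=\max_i b_i/u_i$. Then
$$
z_D^u(E)\le z_D^f(E)+\lceil\rho\rceil\qquad\text{and}\qquad z_C^u(E)<z_C^f(E)+\rho .
$$
\end{theorem}
\begin{proof}
Split each type $i$ into $u_i$ types of the same length. When the types are merged again, a binary pattern of the split instance becomes a pattern in $P^u(E)$. For the first inequality, divide the demand $b_i$ into $u_i$ integers of size at most $\lceil\rho\rceil$ and apply Theorem~\ref{thm_binary}.

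For the second inequality, give each of the $u_i$ types the demand $b_i/u_i$. This does not increase $z_C^f$. Indeed, in each pattern of an optimal solution we may replace every type by one of its parts, chosen uniformly at random, and take expectations. So it suffices to prove
\begin{equation}\label{eq_strict}
z_C^{01}(E)<z_C^f(E)+\max_i b_i
\end{equation}
for all instances with positive rational demands.

Let $E$ violate (\ref{eq_strict}), with $m$ as small as possible. After multiplying $b$ by a suitable integer, $b$ is integral, the continuous relaxation has an integral optimal solution, and $N:=\max_ib_i$ is divisible by $3$. So $E$ can be cut from $M:=z_C^f(E)$ rolls, while $z_C^{01}(E)\ge M+N$. By Lemma~\ref{lem_slack}(a) we have $l_1<\frac14$.

Let $y$ be optimal in (\ref{eq_dual}) for $P=P^{01}(E)$. Lemma~\ref{lem_slack}(b) gives
$$
y^\top b+y_1\le M+N\le y^\top b,
$$
so $y_1=0$. In particular $m\ge2$. Deleting type $1$ leaves $z_C^{01}$ at least $y^\top b$, and it increases neither $z_C^f$ nor the largest demand. So the smaller instance also violates (\ref{eq_strict}), which is a contradiction.
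\end{proof}

The choice $u=b$ answers the question from the introduction.

\begin{cor}\label{cor_main}
Every 1CSP instance satisfies $0\le z_C^p(E)-z_C^f(E)<1$. Equivalently,
$$
\Delta_p(E)\le\Delta(E)<\Delta_p(E)+1 .
$$
\end{cor}

The constant $1$ is best possible, also for instances that need many rolls. For integers $K\ge1$ and $q\ge0$, let $E_K$ have $L=K$, one piece of length $1$, and $q$ pieces of length $K$, all of different types. Then $z_C^f(E_K)=q+1/K$ and $z_C^p(E_K)=q+1$. Similarly, consider a single type of length $1$ and demand $N$, with $L=K\ge N$. Here $z_C^f=N/K$ and $z_D^f=1$, while $z_C^{01}=z_D^{01}=N$. So for binary patterns the second bound of Theorem~\ref{thm_main} is sharp as well, and the first is sharp up to one roll.

After rounding we get $\lceil z_C^p(E)\rceil\le\lceil z_C^f(E)\rceil+1$. Equality holds for the well-known instance with $L=30$, $l=(6,10,15)^\top$ and $b=(4,2,1)^\top$. It has $z_C^f=\frac{59}{30}$. No proper pattern is longer than $28$, so $z_C^p\ge\frac{59}{28}>2$.

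Pattern-equivalent instances have the same proper gap. So Corollary~\ref{cor_main} also gives:

\begin{cor}
Every proper IRUP instance has MIRUP. If $E$ and $\bar E$ are pattern-equivalent, then $|\Delta(E)-\Delta(\bar E)|<1$.
\end{cor}

The last bound is sharp, since for fixed $q$ all $E_K$ are pattern-equivalent and $\Delta(E_K)=1-1/K$. It is noted in \cite{Rip} that upper bounds for $\Delta$ and lower bounds for $\Delta_p$ apply to both gaps. By Corollary~\ref{cor_main}, bounds also transfer in the opposite direction, with a loss of less than $1$.

Inequality (\ref{eq_strict}) has a scheduling interpretation. Regard type $i$ as a job that needs $l_i$ out of $L$ processors for $b_i$ units of time. Then $z_C^{01}$ is the optimal makespan with preemption, and $z_C^f$ is the bound obtained when a job may run in parallel with itself. The two differ by less than the largest processing time. For equal $l_i$ this follows from McNaughton's rule \cite{McN}.

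By duality we obtain a comparison of the $0/1$ knapsack problem with the unbounded one.

\begin{cor}
Let $y\ge0$ be a vector of profits and $v:=\max\{y^\top a\,:\,a\in P^{01}(E)\}$. Then there is a vector $y'$ with $0\le y'\le y$ and $\sum_i(y_i-y_i')\le v$ such that $y'^\top a\le v$ for all $a\in P^f(E)$.
\end{cor}
\begin{proof}
The case $v=0$ is trivial, so assume $v=1$. Let $A$ be the matrix whose columns are the feasible patterns. By LP duality,
$$
\max\{\mathbf 1^\top y'\,:\,A^\top y'\le\mathbf 1,\ 0\le y'\le y\}
=\min\{\mathbf 1^\top x+y^\top w\,:\,Ax+w\ge\mathbf 1,\ x,w\ge0\}.
$$
The minimum is attained at a vertex $(x,w)$, which is rational. Put $d_i:=\min\{1,(Ax)_i\}$. Applying (\ref{eq_dual}) and (\ref{eq_strict}) to the demands $d$, without the types that have $d_i=0$, gives $y^\top d\le\mathbf 1^\top x+1$. Since $w\ge\mathbf 1-d$, the minimum is at least $(y^\top d-1)+y^\top(\mathbf 1-d)=\mathbf 1^\top y-1$.
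\end{proof}

\section{Relation to complete simple games}
\label{sec_games}

Let $b=\mathbf 1$ and $m=n$. As pointed out in \cite{KRSK}, the proper patterns are then the losing vectors of a weighted simple game, unless all pieces fit into one roll. In particular they are closed under the dominance relation
$$
a\preceq a'\quad\Longleftrightarrow\quad\sum_{i=j}^na_i\le\sum_{i=j}^na_i'\ \text{ for all }1\le j\le n .
$$
This closure property defines the larger class of complete simple games. The set of all feasible patterns is also closed under $\preceq$, within $\Z_{\ge0}^n$. One may therefore ask whether Corollary~\ref{cor_main} follows from dominance alone. It does not, as a variation of the construction in \cite[Lemma~5]{EKRS} shows.

\begin{lemma}
For every $k\ge1$ there are $n<16^{k+1}$ and a finite set $Q\subseteq\Z_{\ge0}^n$ with the following properties. It contains all unit vectors, it is closed downwards under $\preceq$, and for unit demands
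$$
z_C(Q\cap\{0,1\}^n)-z_C(Q)>k/2 .
$$
\end{lemma}
\begin{proof}
Divide the indices into consecutive groups $G_k,\dots,G_1$ with $|G_j|=16^j$, where $G_1$ contains the highest indices. Let $Q$ consist of $\mathbf 0$ and of all vectors $a$ such that $\Vert a\Vert_1\le4\cdot16^j$, where $G_j$ contains the highest index in the support of $a$. Passing to a dominated vector increases neither this index nor the norm, so $Q$ is closed downwards.

Four times the incidence vector of $G_j$ lies in $Q$. Hence $z_C(Q)\le k/4$. Now put $y_i:=\frac{16}{19}\cdot16^{-j}$ for $i\in G_j$. Let $a\in Q$ be binary, with its highest index in $G_j$. At most $16^j$ of its at most $4\cdot16^j$ ones lie in $G_j$, and the others lie in groups $G_h$ with $h>j$. So $y^\top a\le\frac{16}{19}\left(1+\frac3{16}\right)=1$. By (\ref{eq_dual}) we get $z_C(Q\cap\{0,1\}^n)\ge\frac{16}{19}k$, and $\frac{16}{19}-\frac14>\frac12$.
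\end{proof}

So under dominance alone the difference can have order $\log n$. What the lengths provide in addition is used in steps (B) and (C): two slots of one roll can be traded for a single slot of twice the length.

\section{Conclusion}
\label{sec_conclusion}

The proper relaxation of the 1CSP improves on the continuous relaxation by less than one roll, and no smaller constant is valid. The previously available bound was logarithmic. The result is a special case of a bound for arbitrary limits on the number of pieces per type and pattern.

Three questions remain open. First, we do not know whether $N-1$ additional rolls always suffice in Theorem~\ref{thm_binary}. Second, suppose that no feasible pattern has more than $K$ pieces. The instances $E_K$ show that $z_C^p-z_C^f$ can be $1-1/K$, and by Lemma~\ref{lem_slack}(a) this is the worst case for $K=3$. It may be the worst case for every $K$. Third, the same comparison can be made for the skiving stock problem, whose proper relaxation is studied in \cite{MS}. Our argument does not cover that problem.

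\begin{thebibliography}{99}
\small
\bibitem{BP} F.~Brand\~ao and J.\,P.~Pedroso. Cutting stock with binary patterns: arc-flow formulation with graph compression. arXiv:1502.02899.

\bibitem{EF} J.~Edmonds and D.\,R.~Fulkerson. Transversals and matroid partition. \textit{J. Res. Nat. Bur. Standards} 69B:147--153, 1965.

\bibitem{EKRS} F.~Eisenbrand, N.~Kakimura, T.~Rothvo\ss{} and L.~Sanit\`a. Set covering with ordered replacement: additive and multiplicative gaps. In \textit{IPCO 2011}. arXiv:1012.3295.

\bibitem{FL} W.~Fernandez de la Vega and G.\,S.~Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. \textit{Combinatorica} 1:349--355, 1981.

\bibitem{GG} P.\,C.~Gilmore and R.\,E.~Gomory. A linear programming approach to the cutting-stock problem. \textit{Oper. Res.} 9:849--859, 1961.

\bibitem{HR} R.~Hoberg and T.~Rothvoss. A logarithmic additive integrality gap for bin packing. In \textit{SODA 2017}. arXiv:1503.08796.

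\bibitem{KK} N.~Karmarkar and R.\,M.~Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \textit{FOCS 1982}, pages 312--320.

\bibitem{KRSK} V.\,M.~Kartak, A.\,V.~Ripatti, G.~Scheithauer and S.~Kurz. Minimal proper non-IRUP instances of the one-dimensional cutting stock problem. \textit{Discrete Appl. Math.} 187:120--129, 2015. arXiv:1405.5988.

\bibitem{MS} J.~Martinovic and G.~Scheithauer. The proper relaxation and the proper gap of the skiving stock problem. \textit{Math. Methods Oper. Res.} 84:527--548, 2016.

\bibitem{McN} R.~McNaughton. Scheduling with deadlines and loss functions. \textit{Management Sci.} 6:1--12, 1959.

\bibitem{NST} C.~Nitsche, G.~Scheithauer and J.~Terno. Tighter relaxations for the cutting stock problem. \textit{European J. Oper. Res.} 112:654--663, 1999.

\bibitem{OpenAI} OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

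\bibitem{Rip} A.~Ripatti. Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601, 2026.

\bibitem{Rot} T.~Rothvoss. Approximating bin packing within $O(\log \mathrm{OPT}\cdot\log\log \mathrm{OPT})$ bins. In \textit{FOCS 2013}. arXiv:1301.4010.

\bibitem{Sch} G.~Scheithauer. LP-based bounds for the container and multi-container loading problem. \textit{Int. Trans. Oper. Res.} 6:199--213, 1999.

\bibitem{ST} G.~Scheithauer and J.~Terno. The modified integer round-up property of the one-dimensional cutting stock problem. \textit{European J. Oper. Res.} 84:562--571, 1995.
\end{thebibliography}

\end{document}
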